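\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\ZZ}{{\mathbb{Z}}}
\newcommand{\EE}{{\mathbb{E}}}
\newcommand{\calF}{{\mathcal{F}}}
\newcommand{\dom}{{\rm dom\,}}
\newcommand{\dist}{{\rm dist}}
\newcommand{\argmin}{{\rm argmin\,}}
\newcommand{\convZ}{\mathbin{\Box}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\finbox}{\hspace*{\fill}$\rule{0.2cm}{0.2cm}$}

\begin{document}

\title{A Polynomial Diameter Bound for \\ Integrally Convex Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convex hulls of integrally convex sets are the box-integer polyhedra.
They include all $0$-$1$ polytopes and all polyhedra defined by
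a totally unimodular matrix and an integer right-hand side.
We show that the graph of a box-integer polytope in $\RR^{n}$
has diameter $O(n^{6} \log^{2} n)$,
whatever its size and its number of facets.
For a pointed, possibly unbounded, box-integer polyhedron
the bound is $O(n^{8} \log n)$.
The Minkowski sum of $m$ box-integer polytopes,
which need not be box-integer, has diameter $O(m n^{7} \log^{2} n)$.
The bounds for polytopes extend to integer-valued integrally convex functions
with bounded effective domains and to their convolutions,
with an extra term that is linear in the distance between subgradients.
The proofs rest on a bound for the expected number of slopes
of a one-dimensional projection of such a function
under a random linear perturbation.
\end{abstract}

{\bf Keywords}:
Discrete convex analysis, Integrally convex function,
Box-integer polyhedron, Minkowski sum, Polynomial Hirsch conjecture

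\section{Introduction}
\label{SCintro}

Integral convexity, introduced by Favati--Tardella \cite{FT90},
is the property shared by the main classes of sets and functions
of discrete convex analysis \cite{Mdca}.
A set $S \subseteq \ZZ^{n}$ is integrally convex if
every point $x$ of its convex hull $\overline{S}$ is a convex combination
of points of $S$ obtained by rounding the components of $x$ up or down;
the definition for functions is recalled in Section~\ref{SCic}.
The convex hulls of these sets are known in combinatorial optimization
as {\em box-integer} polyhedra.

Moriguchi--Murota \cite{MM19} proved that integral convexity survives
projection, and also convolution with a separable convex function,
although it can be lost in the Minkowski sum of two integrally convex sets.
Murota--Tamura \cite{MT20} then proved that
integer-valued integrally convex functions have integer subgradients.
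Much less is known about the faces of $\overline{S}$;
see the survey \cite[Section 2.3]{MT23}.
The edges are parallel to $\{ -1,0,+1 \}$-vectors.
The facets can be very complicated,
because every subset of $\{ 0,1 \}^{n}$ is integrally convex:
they may need superexponentially large coefficients \cite{AV97}
and may be superexponential in number \cite{BP01}.
At the same time, $S$ may be arbitrarily large.

The subject of this paper is the graph formed by
the vertices and bounded edges of $\overline{S}$.
The {\em diameter} of a pointed polyhedron is the largest number of edges
needed to join two of its vertices.
The polynomial Hirsch conjecture asks for a bound
that is polynomial in the dimension and the number of facets;
the general bound of Kalai--Kleitman \cite{KK92} is quasi-polynomial.
The earlier results closest to our setting are these.

\begin{itemize}
\item
A $0$-$1$ polytope in $\RR^{n}$ has diameter at most $n$ (Naddef \cite{Nad89}).
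A lattice polytope in $[0,k]^{n}$ has diameter at most $kn$
(Kleinschmidt--Onn \cite{KO92}; see \cite{DM16,DP18} for refinements).
This bound grows with the size of the polytope.

\item
A polyhedron with a totally unimodular constraint matrix
has polynomial diameter (Dyer--Frieze \cite{DF94}).
Bonifas et al.\ \cite{BDEHN14} extended this to bounded subdeterminants.

\item
If the normal cone at every vertex contains a ball of radius $\tau$
centered on the unit sphere, the diameter is at most $(8n/\tau)(1+\ln(1/\tau))$
(Dadush--H\"ahnle \cite{DH16}).
This gives $O(n^{3} \log n)$ in the totally unimodular case.
It also covers integrally convex sets whose convex hulls are described by
inequalities with coefficients in $\{ -1,0,+1 \}$,
such as ${\rm L}^{\natural}$- and ${\rm M}^{\natural}$-convex sets.

\item
The diameter of a Minkowski sum cannot be bounded
in terms of the diameters of the summands alone (Deza--Pournin \cite{DP19}).
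\end{itemize}
For a general box-integer polytope, the only size-independent bound
that we are aware of is exponential:
the diameter is at most the number of edge directions, hence at most $(3^{n}-1)/2$.
We prove the following, where all implied constants are absolute.

\begin{itemize}
\item
A box-integer polytope in $\RR^{n}$ has diameter $O(n^{6} \log^{2} n)$
(Theorem~\ref{THset})
and has at most $n^{O(n)}$ vertices (Theorem~\ref{THvertices}).

\item
A pointed box-integer polyhedron in $\RR^{n}$ has diameter $O(n^{8} \log n)$
(Theorem~\ref{THunbounded}).

\item
The Minkowski sum of $m$ box-integer polytopes in $\RR^{n}$
has diameter $O(m n^{7} \log^{2} n)$ (Theorem~\ref{THsum}).
\end{itemize}
Thus the polynomial Hirsch conjecture holds for box-integer polyhedra,
with a bound that does not involve the number of facets.

The proofs are carried out for functions.
A function $f$ with a bounded effective domain has a graph,
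consisting of the vertices and edges of the linearity domains of its convex envelope.
For integer-valued integrally convex functions with bounded effective domains
we prove the following.

\begin{itemize}
\item
Subtract from $f$ a linear function whose coefficient vector is
uniformly distributed in a cube of side $\sigma \leq 1$,
and project the result to one variable.
The expected number of distinct slopes of the projection
in a given interval of length $\sigma$ is $O(n^{5} \log n)$
(Theorem~\ref{THslopes}).

\item
Two vertices at which $f$ has subgradients $p$ and $q$ are joined by a walk with
$O(n^{6} \log n \, (\log n + \| p-q \|_{\infty}))$ edges
(Theorem~\ref{THfn}).

\item
For the convolution of $m$ such functions the corresponding bound is
$O(m n^{6} \log n \, (n \log n + \| p-q \|_{\infty}))$
(Theorem~\ref{THconvol}).
\end{itemize}

As in \cite{DH16}, we obtain a walk by following the optimal vertex
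while a randomly perturbed linear objective moves.
The analysis in \cite{BDEHN14,DH16} needs each normal cone to be wide,
and no such estimate is available to us.
Instead, the convolution theorem of \cite{MM19} and the theorem of \cite{MT20}
provide, at each vertex, $n+1$ integer vectors that are
approximate subgradients.
These vectors do not single out the vertex,
but they confine it to a region of polynomial size.
A volume argument then shows that, for most objectives,
the optimal vertex stays in such a region when the objective is slightly changed.
Applying this on all scales bounds the number of edges traversed.

Section~\ref{SCprelim} collects definitions and the results quoted from the literature.
The approximate subgradients are constructed in Section~\ref{SCframe}.
Projections are treated in Section~\ref{SCproj} and diameters in Section~\ref{SCdiam}.
Section~\ref{SCconcl} lists some open questions.

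\section{Preliminaries}
\label{SCprelim}

\subsection{Basic definitions and notation}

We assume $n \geq 2$.
The $i$th unit vector is $e^{i}$, the inner product is $\ip{p}{x}$, and
\[
 D = \{ -1,0,+1 \}^{n} \setminus \{ {\bf 0} \} .
\]
A {\em cube of side $\sigma$} is a translate of $[0,\sigma]^{n}$.
For $S \subseteq \ZZ^{n}$ we write $\overline{S}$ for the convex hull,
and $\delta_{S}$ for the function equal to $0$ on $S$ and to $+\infty$ elsewhere.

Let $f: \ZZ^{n} \to \RR \cup \{ +\infty \}$.
We put $\dom f = \{ x \mid f(x) < +\infty \}$
and $f[-p](x) = f(x) - \ip{p}{x}$ for $p \in \RR^{n}$.
A vector $p$ is a {\em subgradient} of $f$ at $x \in \dom f$
if $x \in \argmin f[-p]$, and $\partial f(x)$ is the set of all such $p$.
When $\dom f$ is nonempty and bounded, we measure
the failure of $p$ to be a subgradient by the {\em gap}
\begin{equation} \label{gapdef}
 \gamma(p,x) = f[-p](x) - \min f[-p] \ \geq 0 .
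\end{equation}
The {\em convolution} of $f_{1}$ and $f_{2}$ is
$(f_{1} \convZ f_{2})(x) = \inf \{ f_{1}(y) + f_{2}(x-y) \mid y \in \ZZ^{n} \}$.
A {\em projection} of $f$ is obtained by taking the infimum over some of the variables.
A function is {\em separable convex} if it is a sum of
univariate convex functions of the individual variables.

\subsection{Integrally convex functions}
\label{SCic}

For $x \in \RR^{n}$ let $N(x) = \{ z \in \ZZ^{n} \mid \| z-x \|_{\infty} < 1 \}$.
Let $\tilde f(x)$ be the minimum of $\sum_{z} \alpha_{z} f(z)$ over all
representations $x = \sum_{z \in N(x)} \alpha_{z} z$ as a convex combination.
The function $f$ is {\em integrally convex} if $\tilde f$ is convex on $\RR^{n}$;
in this case $f[-p]$ is integrally convex too.
A nonempty set $S$ is integrally convex if $\delta_{S}$ is,
which means that $x \in \overline{S \cap N(x)}$ for all $x \in \overline{S}$.

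A nonempty polyhedron $P$ is {\em box-integer} if
$P \cap \{ x \mid l \leq x \leq u \}$ has only integer vertices
for all $l, u \in \ZZ^{n}$.
The maps $S \mapsto \overline{S}$ and $P \mapsto P \cap \ZZ^{n}$
give a one-to-one correspondence between integrally convex sets
and box-integer polyhedra \cite[Propositions 2.2 and 2.7]{MT23}.

We use three known theorems.

\begin{theorem}[{\cite[Theorem 3.29]{Mdca}}] \label{THargmin}
If $f$ is integrally convex with a nonempty bounded effective domain,
then $\argmin f[-p]$ is an integrally convex set for each $p \in \RR^{n}$.
\end{theorem}

\begin{theorem}[{\cite[Theorems 3.3 and 4.2]{MM19}}] \label{THmm}
Let $f$ be integrally convex and $\varphi$ be separable convex.
Each projection of $f$, as well as $f \convZ \varphi$, is integrally convex,
provided that it does not take the value $-\infty$.
\end{theorem}

\begin{theorem}[\cite{MT20}] \label{THmt}
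If $f: \ZZ^{n} \to \ZZ \cup \{ +\infty \}$ is integrally convex,
then $\partial f(x)$ contains an integer vector for each $x \in \dom f$.
\end{theorem}

We denote by $\calF$ the class of integrally convex functions
$f: \ZZ^{n} \to \ZZ \cup \{ +\infty \}$
whose effective domain is nonempty and bounded.
It contains $\delta_{S}$ for every finite integrally convex set $S$.

\subsection{The graph of a function}
\label{SCgraph}

Let $\dom f$ be nonempty and bounded. The polytopes
\[
 C(p) = C_{f}(p) = \overline{\argmin f[-p]} \qquad (p \in \RR^{n})
\]
are called the {\em cells} of $f$.
They correspond, by deletion of the last coordinate,
to the bounded faces of the pointed polyhedron
\[
 E(f) = \mbox{convex hull of }
 \{ (x,\eta) \mid x \in \dom f, \ \eta \in \RR, \ \eta \geq f(x) \} .
\]
In particular, a nonempty face of a cell is a cell.
Cells of dimension $0$ and $1$ are the {\em vertices} and {\em edges} of $f$,
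and they form the {\em graph} of $f$.
The graph of $\delta_{S}$ is the graph of the polytope $\overline{S}$.

For vertices $u$ and $v$, let $\dist(u,v)$ be
the least number of edges in a walk between them.
The {\em length} of an edge is the $\ell_{\infty}$-distance between its ends,
and $\lambda(u,v)$ is the least total length of a walk between $u$ and $v$.
Since vertices are integer points,
\begin{equation} \label{lengthbound}
 \dist(u,v) \leq \lambda(u,v), \qquad \| u-v \|_{\infty} \leq \lambda(u,v).
\end{equation}

The next fact is known (cf.\ \cite[Section 2.3]{MT23}); we include its short proof.

\begin{lemma} \label{LMedge}
Let $u$ and $v$ be the ends of an edge of $f \in \calF$ of length $k$.
Then $v-u = kd$ and $f(v)-f(u) = k\mu$ for some $d \in D$ and $\mu \in \ZZ$.
If the edge is contained in $C(p)$, then $\ip{p}{d} = \mu$.
\end{lemma}
\begin{proof}
Let the edge be $C(q)$, and take a point $x$ on it with $0 < \| x-u \|_{\infty} < 1$.
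By Theorem~\ref{THargmin}, $N(x)$ contains a minimizer of $f[-q]$ other than $u$.
This minimizer lies on the edge and has the form $u+d$ with $d \in D$.
Hence $v-u = kd$, and $\mu = \ip{q}{d} = f(u+d)-f(u)$ is an integer.
Whenever the edge is contained in $C(p)$, we have $f(v)-f(u) = k \ip{p}{d}$.
Using this first for $p=q$ and then for general $p$ completes the proof.
\end{proof}

The following constants are used throughout:
\begin{equation} \label{constants}
 \ell = \lceil \log_{2}(n+1) \rceil, \quad
 \omega = 2n(n+1), \quad
 \rho = 2(\ell+1)\omega, \quad
 \beta = 250\, n \rho \omega .
\end{equation}
Note that $\rho = O(n^{2} \log n)$ and $\beta = O(n^{5} \log n)$.

\section{Approximate Integer Subgradients}
\label{SCframe}

In this section $f \in \calF$ is fixed.
A {\em frame} is a tuple $A = (a^{0}, a^{1}, \ldots, a^{n})$ of vectors in $\ZZ^{n}$,
not necessarily distinct, such that no $d \in D$ satisfies
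\[
 \ip{a^{0}}{d} = \ip{a^{1}}{d} = \cdots = \ip{a^{n}}{d} .
\]
Its {\em center} is $c_{A} = (a^{0} + \cdots + a^{n})/(n+1)$,
and its {\em total gap} is
\begin{equation} \label{totalgap}
 \Gamma_{A}(x) = \sum_{j=0}^{n} \gamma(a^{j},x)
 = (n+1) \, f[-c_{A}](x) + \mbox{constant}.
\end{equation}

\subsection{Existence of frames}

\begin{theorem} \label{THframe}
Let $v$ be a vertex of $f \in \calF$ and $p \in \partial f(v)$.
There exists a frame $A$ such that $\Gamma_{A}(v) \leq \omega$ and
$\| a^{j} - p \|_{\infty} \leq 3/2$ for $j=0,1,\ldots,n$.
\end{theorem}

\begin{proof}
Take $r \in \ZZ^{n}$ with $\| r-p \|_{\infty} \leq 1/2$ and define
\[
 \varphi(z) = \ip{r}{z} + \| z \|_{1}, \qquad g = f \convZ \varphi .
\]
Up to a linear term, this is the extension considered in \cite[Remark 4.2]{MM19}.
The function $g$ is finite and integer-valued on $\ZZ^{n}$,
and it is integrally convex by Theorem~\ref{THmm}.
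Since $\varphi({\bf 0})=0$ and $\varphi$ is subadditive,
\begin{equation} \label{glip}
 g(x) \leq f(x), \qquad g(x+z) \leq g(x) + \varphi(z) \qquad (x,z \in \ZZ^{n}).
\end{equation}

As $v$ is a vertex, $C(p'') = \{ v \}$ for some $p''$.
Moving $p$ slightly toward $p''$, we find $p'$ with
$C(p') = \{ v \}$ and $\| p'-r \|_{\infty} < 1$.
Then ${\bf 0}$ is the unique minimizer of $\varphi[-p']$.
Therefore $v$ is the unique minimizer of $g[-p'] = f[-p'] \convZ \varphi[-p']$, and
\begin{equation} \label{gstrict}
 g(v) = f(v), \qquad g(v+d) + g(v-d) > 2 g(v) \quad (d \in D).
\end{equation}

For each $d \in D$, Theorem~\ref{THmt} gives an integer vector
$a(d) \in \partial g(v+d)$. These vectors have three properties.
First, (\ref{glip}) implies $\ip{a(d)}{z} \leq \varphi(z)$ for all $z \in \ZZ^{n}$.
Taking $z = \pm e^{i}$ gives $\| a(d) - r \|_{\infty} \leq 1$,
and hence $\| a(d) - p \|_{\infty} \leq 3/2$.
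Second, $g \leq f$ implies $\min f[-a(d)] \geq g[-a(d)](v+d)$.
Together with $g(v) = f(v)$ and (\ref{glip}), this yields
\begin{align*}
 \gamma(a(d),v) &\leq g(v) - g(v+d) + \ip{a(d)}{d}
 \leq \varphi(-d) + \ip{a(d)}{d} \\
 &= \ip{a(d)-r}{d} + \| d \|_{1} \leq 2n .
\end{align*}
Third, the subgradient inequalities and (\ref{gstrict}) give
\begin{equation} \label{separate}
 \ip{a(d)}{d} \geq g(v+d) - g(v) > g(v) - g(v-d) \geq \ip{a(-d)}{d} .
\end{equation}

From $\{ a(d) \mid d \in D \}$ choose $a^{0}, \ldots, a^{n}$, with repetitions allowed,
having the same affine hull as the whole set.
By (\ref{separate}), no function $\ip{\cdot}{d}$ with $d \in D$
is constant on this affine hull.
Thus $A = (a^{0}, \ldots, a^{n})$ is a frame,
and $\Gamma_{A}(v) \leq 2n(n+1) = \omega$.
\end{proof}

\subsection{Walks guided by a frame}

All vertices at which a given frame has a small total gap are close to one another.
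As in \cite{KO92}, the proof uses the fact that
an integer-valued objective bounds the length of a descending walk.

\begin{theorem} \label{THwalk}
Let $v$ be a vertex of $f \in \calF$ and $A$ be a frame with $\Gamma_{A}(v) \leq \omega$.
Then every vertex $z$ satisfies
\begin{equation} \label{sharp}
 \lambda(v,z) \leq \Gamma_{A}(z) - \omega + \rho .
\end{equation}
\end{theorem}

\begin{proof}
For nonempty $J \subseteq \{ 0,1,\ldots,n \}$ put
$\Gamma_{J}(x) = \sum_{j \in J} \gamma(a^{j},x)$.
This is the value at $(x,f(x))$ of an affine function of $(x,\eta)$
that is nonnegative on $E(f)$ and has a positive coefficient of $\eta$.
Let $F$ be $E(f)$ or a bounded face of $E(f)$.
The minimizers of this affine function over $F$ form a bounded face,
which is reached from any vertex of $F$ by a strictly descending walk in $F$.
By Lemma~\ref{LMedge}, the change of $\Gamma_{J}$ along an edge of length $k$ is
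$k \sum_{j \in J} (\mu - \ip{a^{j}}{d})$, an integer multiple of $k$.
Hence a descending walk that starts at a vertex $y$ has length at most $\Gamma_{J}(y)$.

\medskip

Claim:
Suppose that $|J| \leq 2^{h}$ and that $\Gamma_{J}$ equals $\theta$
at all vertices of a cell $C$.
Then $C$ has a nonempty face $C'$ such that
each $\gamma(a^{j},\cdot)$ with $j \in J$ is constant on the vertices of $C'$,
and each vertex of $C$ is joined to some vertex of $C'$
by a walk of length at most $h\theta$.
\\
(Proof)
We use induction on $h$. If $|J|=1$, take $C'=C$.
Otherwise split $J$ into nonempty sets $J_{1}$ and $J_{2}$ of size at most $2^{h-1}$.
Let $C_{1}$ be the face of $C$ on which $\Gamma_{J_{1}}$ is minimum.
It is reached from any vertex of $C$ by a walk of length at most $\theta$,
since $\Gamma_{J_{1}} \leq \Gamma_{J}$.
On the vertices of $C_{1}$, the functions $\Gamma_{J_{1}}$ and $\Gamma_{J_{2}}$
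take constant values $\theta_{1}$ and $\theta_{2}$ with $\theta_{1}+\theta_{2} = \theta$.
Apply the induction hypothesis to $(C_{1},J_{1})$ to get a face $C_{2}$,
and then to $(C_{2},J_{2})$ to get $C'$.
The total length is at most
$\theta + (h-1)\theta_{1} + (h-1)\theta_{2} = h\theta$, as claimed.

\medskip

Apply the claim with $J = \{ 0,1,\ldots,n \}$, $h = \ell$, and $C = C(c_{A})$.
By (\ref{totalgap}), here $\theta = \min \Gamma_{A} \leq \omega$.
If $C'$ had an edge, then its $d$ and $\mu$ from Lemma~\ref{LMedge}
would satisfy $\ip{a^{j}}{d} = \mu$ for all $j$, which is impossible for a frame.
Therefore $C'$ is a single vertex $w$.
From any vertex $y$ we can descend to $C$ and then go on to $w$, so that
$\lambda(y,w) \leq \Gamma_{A}(y) + \ell\omega$.
Adding these inequalities for $y=v$ and $y=z$ gives
$\lambda(v,z) \leq \Gamma_{A}(z) + (2\ell+1)\omega$, which is (\ref{sharp}).
\end{proof}

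\begin{lemma} \label{LManchor}
Let $v$ and $A$ be as in Theorem~{\rm \ref{THwalk}}.
If $\| b - c_{A} \|_{\infty} \leq 1/\omega$,
then $\lambda(v,z) \leq 2\rho$ for every vertex $z$ of $C(b)$.
\end{lemma}
\begin{proof}
From $f[-b](z) \leq f[-b](v)$, (\ref{totalgap}), and (\ref{lengthbound}) we obtain
\[
 \Gamma_{A}(z) - \Gamma_{A}(v) \leq (n+1) \ip{b-c_{A}}{z-v}
 \leq \frac{n(n+1)}{\omega} \| z-v \|_{\infty} \leq \frac{1}{2} \lambda(v,z).
\]
Since $\Gamma_{A}(v) \leq \omega$, (\ref{sharp}) gives
$\lambda(v,z) \leq \lambda(v,z)/2 + \rho$.
\end{proof}

\subsection{The number of vertices}

The edge directions alone bound the number of vertices of a box-integer polytope
by $2^{O(n^{2})}$ (see \cite{GS93}).
Frames give the right order of the exponent.

\begin{theorem} \label{THvertices}
Let $f \in \calF$ and $Q$ be a cube of side $1$.
At most $((4n+5)(4\rho+1))^{n}$ vertices $v$ satisfy $\partial f(v) \cap Q \neq \emptyset$.
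In particular, a box-integer polytope in $\RR^{n}$ has at most $n^{O(n)}$ vertices.
\end{theorem}
\begin{proof}
For each such $v$ take $p \in \partial f(v) \cap Q$
and a frame $A$ as in Theorem~\ref{THframe}.
The integer vector $(n+1)c_{A}$ lies in a fixed cube of side $4(n+1)$,
so at most $(4n+5)^{n}$ centers occur.
For each center $c$ fix a vertex $z_{c}$ of $C(c)$.
By Lemma~\ref{LManchor}, every $v$ whose frame has center $c$ satisfies
$\| v - z_{c} \|_{\infty} \leq 2\rho$, which leaves $(4\rho+1)^{n}$ possibilities.
For $f = \delta_{S}$, every vertex has ${\bf 0}$ as a subgradient.
\end{proof}

\section{Projection under Random Perturbation}
\label{SCproj}

For $f \in \calF$, $b \in \RR^{n}$, and an index $i$,
consider the projection of $f[-b]$ to the $i$th variable:
\begin{equation} \label{projdef}
 g_{b}(\xi) = \min \{ f[-b](x) \mid x \in \ZZ^{n}, \ x_{i} = \xi \} \qquad (\xi \in \ZZ).
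\end{equation}
By Theorem~\ref{THmm} this is a univariate discrete convex function.
Its {\em slopes} are the numbers $g_{b}(\xi+1) - g_{b}(\xi)$
with $\xi, \xi+1 \in \dom g_{b}$.
By convexity, the slope between $\xi$ and $\xi+1$ equals $t$ exactly when
both $\xi$ and $\xi+1$ occur as $i$th components of minimizers of $f[-(b+te^{i})]$.
Consequently,
\begin{equation} \label{slopecell}
 t \mbox{ is a slope of } g_{b} \iff
 x_{i} \mbox{ is not constant on } C(b+te^{i}).
\end{equation}
Let $\nu_{i}(b,I)$ be the number of distinct slopes of $g_{b}$ in an interval $I$.
Then
\begin{equation} \label{nushift}
 \nu_{i}(b,t+I) = \nu_{i}(b+te^{i},I) \qquad (t \in \RR).
\end{equation}

\subsection{Results on the number of slopes}

\begin{theorem} \label{THslopes}
Let $f \in \calF$, $0 < \sigma \leq 1$,
and $b$ be uniformly distributed in a cube of side $\sigma$.
Then $\EE\, \nu_{i}(b,[0,\sigma]) \leq \beta$ for each $i$.
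\end{theorem}
\begin{proof}
See Section~\ref{SCprfslopes}.
\end{proof}

By (\ref{nushift}), the same bound holds for any fixed interval of length $\sigma$.
For a set we can count all slopes.

\begin{theorem} \label{THslopesset}
Let $f = \delta_{S}$ for a finite integrally convex set $S$,
and let $b$ be uniformly distributed in $[0,1]^{n}$.
The expected number of distinct slopes of the projection {\rm (\ref{projdef})}
is at most $2n\beta = O(n^{6} \log n)$.
\end{theorem}
\begin{proof}
By (\ref{slopecell}) and Lemma~\ref{LMedge} with $\mu = 0$,
each slope has the form $-\ip{b}{d}$ with $d \in D$, and so lies in $[-n,n]$.
Apply Theorem~\ref{THslopes} to $2n$ intervals of length $1$.
\end{proof}

\begin{remark} \rm
Randomness is needed here.
For integer flows in a network, which form an integrally convex set,
the minimum cost as a function of the flow value
can have exponentially many slopes \cite{Zad73}.
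For such flows, a polynomial bound under random costs
is due to Brunsch et al.\ \cite{BCMRR15}.
\finbox
\end{remark}

\subsection{Proof of Theorem~\ref{THslopes}}
\label{SCprfslopes}

We first show that a short interval rarely contains many slopes.
The method is to push each objective vector toward the center of a suitable frame,
in such a way that almost no volume is lost.
Shifts of objective vectors are also used in \cite{DH16}
and in Ta-Shma's proof of the isolation lemma \cite{TaS15}.
The difficulty in our case is that the center of a frame for $v$
need not be a subgradient at $v$.
We overcome it by choosing the vertex and the frame in a single minimization.

\begin{lemma} \label{LMstable}
Let $f \in \calF$, $\delta > 0$, and
$b$ be uniformly distributed in a cube $Q$ of side $\sigma \leq 1$. Then
\[
 \Pr\, [\, \nu_{i}(b,[0,\delta]) > 4\rho \,] \leq 6\omega\delta/\sigma .
\]
\end{lemma}

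\begin{proof}
Put $\varepsilon = 2(n+1)\delta$, so that the right-hand side is $6n\varepsilon/\sigma$.
We may assume that this is less than $1$.

Step~1: We define a map $T: Q \to \RR^{n}$.
Let $\mathcal{A}$ be the set of all frames whose members lie within
$\ell_{\infty}$-distance $3/2$ of $Q$.
It is finite, and nonempty by Theorem~\ref{THframe}.
For each vertex $z$ fix a frame $A(z) \in \mathcal{A}$
that minimizes $\Gamma_{A}(z)$ over $A \in \mathcal{A}$.
For $p \in Q$ let $v(p)$ be the vertex $z$ that minimizes
\[
 \Psi(p,z) = (1-\varepsilon)\, \gamma(p,z) + 2\delta\, \Gamma_{A(z)}(z),
\]
with ties broken by a fixed order of the vertices. Define
\[
 T(p) = (1-\varepsilon)\, p + \varepsilon\, c_{A(v(p))} .
\]

Step~2: We show that, for each $p \in Q$,
\begin{equation} \label{Tgood}
 T(p) \in \partial f(v(p)), \qquad \nu_{i}(T(p),[0,\delta]) \leq 4\rho .
\end{equation}
Write $v = v(p)$, $A = A(v)$, $q = T(p)$, and
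\[
 U(z) = (1-\varepsilon)\, \gamma(p,z) + 2\delta\, \Gamma_{A}(z).
\]
By (\ref{gapdef}) and (\ref{totalgap}), $U$ differs from $f[-q]$ by a constant.
For each vertex $z$, the choices of $A(z)$ and of $v$ give
\[
 U(z) \geq \Psi(p,z) \geq \Psi(p,v) = U(v).
\]
Since $f[-q]$ attains its minimum at a vertex, this proves $q \in \partial f(v)$.

Let $y$ be a vertex of $C(p)$.
We have $\gamma(p,y)=0$, and $\Gamma_{A(y)}(y) \leq \omega$ by Theorem~\ref{THframe}.
Hence $U(v) \leq \Psi(p,y) \leq 2\delta\omega$.
In particular $\Gamma_{A}(v) \leq \omega$, so Theorem~\ref{THwalk} applies to $v$ and $A$.
For each vertex $z$ we obtain
\begin{equation} \label{growth}
 f[-q](z) - f[-q](v) = U(z) - U(v)
 \geq 2\delta\, (\Gamma_{A}(z) - \omega)
 \geq 2\delta\, (\| z-v \|_{\infty} - \rho).
\end{equation}
Suppose that $z$ is a vertex of $C(q+te^{i})$ with $0 \leq t \leq \delta$.
Then the left-hand side of (\ref{growth}) is at most
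$t(z_{i}-v_{i}) \leq \delta \| z-v \|_{\infty}$,
and therefore $\| z-v \|_{\infty} \leq 2\rho$.
Thus, if the slope of $g_{q}$ between $\xi$ and $\xi+1$ lies in $[0,\delta]$,
both $\xi$ and $\xi+1$ lie in $[v_{i}-2\rho, v_{i}+2\rho]$.
There are at most $4\rho$ such $\xi$, and (\ref{Tgood}) follows.

Step~3: We estimate the volume of the image of $T$.
Let $Q'$ be the cube of side $\sigma - 5\varepsilon$ concentric with $Q$.
For $p \in Q$ and $A \in \mathcal{A}$ we have $\| c_{A} - p \|_{\infty} \leq 5/2$.
Hence $T$ moves each point by at most $5\varepsilon/2$, and $T(Q') \subseteq Q$.

The sets $R_{v} = \{ p \in Q' \mid v(p) = v \}$ form a finite Borel partition of $Q'$.
On each $R_{v}$ the map $T$ is a homothety with ratio $1-\varepsilon$,
and $T(R_{v}) \subseteq \partial f(v)$ by (\ref{Tgood}).
For distinct vertices $u$ and $v$, the set $\partial f(u) \cap \partial f(v)$
lies in a hyperplane. So the sets $T(R_{v})$ overlap only in measure zero,
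and the volume of $T(Q')$ is
\[
 (1-\varepsilon)^{n} (\sigma - 5\varepsilon)^{n}
 \geq \sigma^{n} (1 - n\varepsilon - 5n\varepsilon/\sigma)
 \geq \sigma^{n} (1 - 6n\varepsilon/\sigma).
\]
By (\ref{Tgood}), every $b \in T(Q')$ satisfies $\nu_{i}(b,[0,\delta]) \leq 4\rho$.
This proves the lemma.
\end{proof}

We now prove Theorem~\ref{THslopes}.
If $t$ is a slope of $g_{b}$, then by (\ref{slopecell})
the cell $C(b+te^{i})$ has an edge on which $x_{i}$ is not constant.
By Lemma~\ref{LMedge},
\begin{equation} \label{slopeform}
 t + \ip{b}{d} \in \ZZ \quad \mbox{for some $d \in D$ with $d_{i}=1$}.
\end{equation}
In particular, $\sigma$ is a slope with probability zero,
and it suffices to estimate $\nu = \nu_{i}(b,[0,\sigma))$.
As $\sigma \leq 1$, distinct slopes in $[0,\sigma)$
have distinct vectors $d$ in (\ref{slopeform}).
Hence $\nu \leq 3^{n-1}$ always holds.

For $k=0,1,\ldots,5n$, divide $[0,\sigma)$ into $2^{k}$
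half-open intervals of equal length, called the intervals of level $k$.
Call an interval {\em heavy} if it contains more than $4\rho$ distinct slopes,
and let $H_{k}$ be the number of heavy intervals of level $k$.
By (\ref{nushift}) and Lemma~\ref{LMstable} with $\delta = 2^{-k}\sigma$,
applied to translates of the cube, each interval of level $k$
is heavy with probability at most $6\omega 2^{-k}$. Therefore
\begin{equation} \label{heavy}
 \EE\, H_{k} \leq 6\omega \qquad (k = 0,1,\ldots,5n).
\end{equation}
We distinguish two cases.

{\bf Case 1} ($H_{5n} = 0$):
The maximal intervals that are not heavy form a partition of $[0,\sigma)$.
Each of them is either $[0,\sigma)$ or one half of a heavy interval. Hence
\begin{equation} \label{casegood}
 \nu \leq 4\rho\, \Big( 1 + 2 \sum_{k=0}^{5n-1} H_{k} \Big).
\end{equation}

{\bf Case 2} ($H_{5n} > 0$):
Two distinct slopes in $[0,\sigma)$ differ by less than $\eta = 2^{-5n}\sigma$.
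By (\ref{slopeform}), $\ip{b}{d-d'}$ is within $\eta$ of an integer
for some distinct $d, d' \in D$ with $d_{i} = d'_{i} = 1$.
Fix such a pair, choose $j$ with $d_{j} \neq d'_{j}$,
and condition on all components of $b$ other than $b_{j}$.
Then $\ip{b}{d-d'}$ is uniformly distributed in an interval of length $\sigma$ or $2\sigma$.
This length is at most $2$, so the points of the interval within $\eta$ of an integer
have measure at most $4\eta$.
Summing over the pairs, Case~2 has probability at most $9^{n-1} \cdot 4 \cdot 2^{-5n}$.
Its contribution to $\EE\, \nu$ is at most $4 \cdot 27^{n-1}/32^{n} < 1$.

\medskip

Combining the two cases with (\ref{heavy}) and (\ref{casegood}), we obtain
\[
 \EE\, \nu \leq 4\rho\, (1 + 60 n\omega) + 1 \leq 250\, n\rho\omega = \beta ,
\]
which is the assertion of Theorem~\ref{THslopes}.

\section{Diameter}
\label{SCdiam}

\subsection{Results for integrally convex sets and functions}

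We state the results for sets first.

\begin{theorem} \label{THset}
A box-integer polytope in $\RR^{n}$, that is,
the convex hull of a finite integrally convex set in $\ZZ^{n}$,
has diameter $O(n^{6} \log^{2} n)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{THfn} below to $f = \delta_{S}$ and $p = q = {\bf 0}$.
\end{proof}

\begin{theorem} \label{THunbounded}
A pointed box-integer polyhedron in $\RR^{n}$ has diameter at most
$4\rho + 9n\omega\beta = O(n^{8} \log n)$.
\end{theorem}
\begin{proof}
See Section~\ref{SCprfunbounded}.
\end{proof}

\begin{theorem} \label{THfn}
Let $u$ and $v$ be vertices of $f \in \calF$,
and let $p \in \partial f(u)$ and $q \in \partial f(v)$. Then
\[
 \dist(u,v) \leq 4\rho
 + n\beta \, \big( 2 \lceil \log_{2} \omega \rceil + \| p-q \|_{\infty} + 4 \big).
\]
\end{theorem}
\begin{proof}
See Section~\ref{SCprffn}.
\end{proof}

\begin{example} \rm \label{EXperm}
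The permutohedron in $\RR^{n}$ is the convex hull of an M-convex set,
and hence is box-integer.
It has $n!$ vertices and diameter $n(n-1)/2$.
Thus Naddef's linear bound does not extend to box-integer polytopes,
and the bound $n^{O(n)}$ in Theorem~\ref{THvertices}
is best possible up to the constant in the exponent.
\finbox
\end{example}

\begin{example} \rm \label{EXquad}
Let $f(x) = \sum_{i=1}^{n} x_{i}(x_{i}-1)/2$ on $\{ 0,1,\ldots,L \}^{n}$.
Its graph is the grid.
The vertices $u = {\bf 0}$ and $v = (L,\ldots,L)$ have subgradients
$p = {\bf 0}$ and $q = (L,\ldots,L)$, and $\dist(u,v) = n \| p-q \|_{\infty}$.
So Theorem~\ref{THfn} needs a term that is linear in $\| p-q \|_{\infty}$.
The function $f/L$ has the same graph, and shows that the theorem
fails for real-valued functions.
\finbox
\end{example}

\subsection{Results for Minkowski sums and convolutions}

The class $\calF$ is not closed under convolution \cite[Example 4.1]{MM19}.
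However, the estimate of Theorem~\ref{THslopes} can be added over the summands,
and this is enough to bound the diameter.

\begin{theorem} \label{THsum}
The Minkowski sum of $m$ box-integer polytopes in $\RR^{n}$
has diameter $O(m n^{7} \log^{2} n)$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{THconvol} below to
$\delta_{S_{1}} \convZ \cdots \convZ \delta_{S_{m}} = \delta_{S_{1}+\cdots+S_{m}}$
and $p = q = {\bf 0}$.
\end{proof}

\begin{theorem} \label{THconvol}
Let $u$ and $v$ be vertices of $f = f_{1} \convZ \cdots \convZ f_{m}$,
where $f_{1}, \ldots, f_{m} \in \calF$,
and let $p \in \partial f(u)$ and $q \in \partial f(v)$. Then
\[
 \dist(u,v) \leq
 m n \beta \, \big( 2 \lceil \log_{2} ((n+2)!) \rceil + \| p-q \|_{\infty} + 5 \big).
\]
\end{theorem}
\begin{proof}
See Section~\ref{SCprfconvol}.
\end{proof}

\begin{example} \rm \label{EXzono}
For $d \in D$, the set $\{ {\bf 0}, d \}$ is integrally convex.
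The sum of $m$ pairwise nonparallel segments of this kind
is a zonotope of diameter $m$, where $m$ can be as large as $(3^{n}-1)/2$.
So the factor $m$ in Theorem~\ref{THsum} cannot be dropped.
The example also shows that having all edge directions in $D$
does not imply a polynomial diameter.
\finbox
\end{example}

\subsection{Walks induced by a moving objective}
\label{SCmoves}

In this subsection $f = f_{1} \convZ \cdots \convZ f_{m}$
with $m \geq 1$ and $f_{1}, \ldots, f_{m} \in \calF$.
The minimizers of $f[-b]$ are the sums of minimizers of the $f_{k}[-b]$, so that
\begin{equation} \label{cellsum}
 C_{f}(b) = C_{f_{1}}(b) + \cdots + C_{f_{m}}(b).
\end{equation}
We also use the following observation:
if $C_{f}(b)$ is a single point for all $b$ in a connected set,
then this point does not depend on $b$.
Indeed, the finitely many closed sets $\partial f(z)$, for vertices $z$,
partition the connected set.

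The {\em staircase} between two points of $\RR^{n}$ is the path of $n$ segments
that changes the components of the first point into those of the second,
in the order $1,2,\ldots,n$.
Let $X$ be uniformly distributed in $[0,1]^{n}$.
For fixed $c, c' \in \RR^{n}$ and $0 < \sigma \leq 1$,
a {\em move} is one of the following staircases, traversed in either direction:
\begin{itemize}
\item[(a)]
from $c + \sigma X$ to $c + 2\sigma X$;
\item[(b)]
from $c + \sigma X$ to $c' + \sigma X$, where $\| c-c' \|_{\infty} \leq \sigma$.
\end{itemize}

\begin{lemma} \label{LMmove}
With probability one, the cells $C_{f}(b)$ at the two ends of a move are vertices,
and the cells along the move form a walk between them in the graph of $f$.
The expected number of edges of this walk is at most $mn\beta$.
\end{lemma}

\begin{proof}
Call $b$ {\em generic} if $\ip{b}{y} \notin \ZZ$
for all nonzero $y \in \ZZ^{n}$ with $\| y \|_{\infty} \leq 2$.
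With probability one, the ends of all $n$ segments of the move are generic.
For generic $b$, no $C_{f_{k}}(b)$ has an edge by Lemma~\ref{LMedge},
and so $C_{f}(b)$ is a vertex by (\ref{cellsum}).

Consider the $i$th segment, and let $b$ be its end with the smaller $i$th component.
The segment is contained in $\{ b + te^{i} \mid 0 \leq t \leq \sigma \}$.
Fix $t$, and consider the vectors $d \in D$ with $\ip{b+te^{i}}{d} \in \ZZ$.
By genericity none of them has $d_{i}=0$, and at most one has $d_{i}=1$.
By Lemma~\ref{LMedge}, the cells $C_{f_{k}}(b+te^{i})$, $k=1,\ldots,m$, are therefore
points or mutually parallel segments on which $x_{i}$ is not constant.
By (\ref{cellsum}) and (\ref{slopecell}), $C_{f}(b+te^{i})$ is an edge
if $t$ is a slope of the projection of some $f_{k}[-b]$, and is a vertex otherwise.
Between consecutive slopes this vertex is constant,
and by continuity it belongs to the edges at both slopes.
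Thus the cells form a walk.
Its number of edges is at most the sum over $k$
of the numbers $\nu_{i}(b,[0,\sigma])$ for $f_{k}$.

In case (b), the point $b$ is uniformly distributed in a cube of side $\sigma$.
In case (a), it is uniformly distributed in a box whose sides are $\sigma$ or $2\sigma$,
and this box is tiled by cubes of side $\sigma$.
In both cases Theorem~\ref{THslopes} bounds the expected number of edges
for the segment by $m\beta$. It remains to sum over the $n$ segments.
\end{proof}

The next lemma enlarges the perturbation, translates it, and shrinks it again.
This three-phase scheme is taken from Dadush--H\"ahnle \cite{DH16}.

\begin{lemma} \label{LMpath}
Let $c, c' \in \RR^{n}$ and $K$ be a nonnegative integer.
There exists $y \in [0,2^{-K}]^{n}$ such that $C_{f}(c+y)$ and $C_{f}(c'+y)$
are vertices joined by a walk with at most
$mn\beta\, (2K + \| c-c' \|_{\infty} + 1)$ edges.
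\end{lemma}
\begin{proof}
Go from $c + 2^{-K}X$ to $c + X$ by $K$ moves of type (a).
Continue to $c' + X$ by $\lceil \| c-c' \|_{\infty} \rceil$ moves of type (b)
with $\sigma = 1$, and then to $c' + 2^{-K}X$ by $K$ moves of type (a).
By Lemma~\ref{LMmove} and linearity of expectation,
the resulting walk satisfies the bound in expectation.
Hence it does so for some value of $X$, and we put $y = 2^{-K}X$.
\end{proof}

\subsection{Proof of Theorem~\ref{THfn}}
\label{SCprffn}

Take frames for $(u,p)$ and $(v,q)$ as in Theorem~\ref{THframe},
and let $c$ and $c'$ be their centers.
Then $\| c-c' \|_{\infty} \leq \| p-q \|_{\infty} + 3$.
Apply Lemma~\ref{LMpath} with $m=1$ and $K = \lceil \log_{2} \omega \rceil$.
It gives a vector $y$ with $\| y \|_{\infty} \leq 1/\omega$
and vertices $z$, $z'$ with $C(c+y) = \{ z \}$, $C(c'+y) = \{ z' \}$, and
\[
 \dist(z,z') \leq n\beta\, (2K + \| p-q \|_{\infty} + 4).
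\]
By Lemma~\ref{LManchor} and (\ref{lengthbound}),
$\dist(u,z) \leq 2\rho$ and $\dist(z',v) \leq 2\rho$.
Adding the three inequalities proves the theorem.

\subsection{Proof of Theorem~\ref{THunbounded}}
\label{SCprfunbounded}

Let $u$ and $v$ be vertices of a pointed box-integer polyhedron $P$.
Choose $B = [-L,L]^{n}$ with an integer $L$ such that
$\| z \|_{\infty} < L - 2\rho$ for every vertex $z$ of $P$.
Then $P \cap B$ is a box-integer polytope.
Let $f \in \calF$ be the indicator function of its integer points.
A face of $P \cap B$ that lies in the interior of $B$ is a face of $P$.
It therefore suffices to join $u$ and $v$ by a short walk
in the graph of $f$ that stays in the interior of $B$.

Take frames for $(u,{\bf 0})$ and $(v,{\bf 0})$ as in Theorem~\ref{THframe},
with centers $c$ and $c'$. We have $\| c-c' \|_{\infty} \leq 3$.
Let $W$ be the convex cone of all $b$ such that $\ip{b}{\cdot}$ is bounded above on $P$.
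If $b$ is within $\ell_{\infty}$-distance $1/\omega$ of $c$ or $c'$,
then $C(b)$ lies in the interior of $B$ by Lemma~\ref{LManchor}.
Then $\ip{b}{\cdot}$ has a local, hence global, maximum on $P$, and $b \in W$.
By convexity, $W$ contains all points within distance $1/\omega$
of the segment between $c$ and $c'$.

Put $\sigma = 1/(3\omega)$ and divide this segment into $9\omega$ equal parts.
This defines $9\omega$ moves of type (b) leading from $c + \sigma X$ to $c' + \sigma X$.
Every point $b$ on these moves is within distance $2\sigma < 1/\omega$ of the segment,
and so is an interior point of $W$.
The face of $P$ that maximizes $\ip{b}{\cdot}$ is then bounded:
a recession direction $r \neq {\bf 0}$ of this face
would give $b + \varepsilon r \notin W$ for all $\varepsilon > 0$.
Being the convex hull of some vertices of $P$,
this face lies in the interior of $B$ and equals $C(b)$.

By Lemma~\ref{LMmove}, for some value of $X$ we thus obtain a walk
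in the interior of $B$, with at most $9n\omega\beta$ edges,
from $C(c+\sigma X)$ to $C(c'+\sigma X)$.
By Lemma~\ref{LManchor}, its ends are joined to $u$ and $v$, respectively,
by walks of length at most $2\rho$.
These also stay in the interior of $B$, by the choice of $L$.
The theorem follows.

\subsection{Proof of Theorem~\ref{THconvol}}
\label{SCprfconvol}

Theorem~\ref{THframe} does not apply to a convolution.
We start instead from a small cube inside $\partial f(u)$.
Its side is only $n^{-O(n)}$,
but the bound in Lemma~\ref{LMpath} depends logarithmically on the side.

The hyperplanes $\{ b \mid \ip{b}{d} = \mu \}$, for $d \in D$ and $\mu \in \ZZ$,
divide $\RR^{n}$ into open chambers, each contained in a cube of side $1$.
By Lemma~\ref{LMedge} and (\ref{cellsum}), $C_{f}(b)$ is a single point
for $b$ in a chamber, and so it is constant on the chamber.
As $u$ is a vertex, the open set $\{ b \mid C_{f}(b) = \{ u \} \}$
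is nonempty and has $p$ in its closure.
Hence there is a chamber $R$ on which $C_{f}(b) = \{ u \}$
and all of whose points are within $\ell_{\infty}$-distance $2$ of $p$.

Let $c$ be the barycenter of $n+1$ affinely independent vertices of the closure of $R$.
By Cramer's rule, each of these vertices is a rational vector
with a common denominator at most $n!$.
For $d \in D$ and $\mu \in \ZZ$, the function $\ip{\cdot}{d} - \mu$
does not change sign on the closure of $R$,
and it is nonzero at one of the $n+1$ vertices at least. Therefore
\[
 | \ip{c}{d} - \mu | \geq \frac{1}{(n+1)!} .
\]
It follows that $c + y \in R$ whenever $\| y \|_{\infty} \leq 1/(n+2)!$.

Construct $c'$ from $v$ and $q$ in the same way.
Then $\| c-c' \|_{\infty} \leq \| p-q \|_{\infty} + 4$.
In Lemma~\ref{LMpath} with $K = \lceil \log_{2} ((n+2)!) \rceil$,
the two vertices are $u$ and $v$, and the required bound follows.

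\section{Concluding Remarks}
\label{SCconcl}

Table~\ref{TBdiam} places the bounds for polyhedra beside the earlier ones.
Three questions are left open.

The first concerns the exponent.
The upper bound $O(n^{6} \log^{2} n)$ is far from
the quadratic lower bound of Example~\ref{EXperm}.

The second concerns normal cones.
Lemma~\ref{LManchor} shows that every vertex of a box-integer polytope
has a neighborhood of polynomial radius whose vertices
have normal cones with a wide union.
We do not know whether each individual normal cone has width $n^{-O(1)}$
in the sense of \cite{DH16}.

The third concerns monotonicity.
Our walks need not be monotone with respect to a given linear objective.
Whether an optimal vertex of a box-integer polytope can always be reached
by a monotone walk with $n^{O(1)}$ edges is not decided here.

\begin{table}[h]
\caption{Upper bounds on the diameter of pointed polyhedra in $\RR^{n}$}
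\label{TBdiam}
\begin{center}
\begin{tabular}{l|ll}
\hline
class & diameter & reference \\
\hline \hline
$0$-$1$ polytopes & $n$ & \cite{Nad89} \\
lattice polytopes in $[0,k]^{n}$ & $kn$ & \cite{KO92} \\
totally unimodular constraints & $O(n^{3} \log n)$ & \cite{DH16} \\
\hline
box-integer polytopes & $O(n^{6} \log^{2} n)$ & Th.~\ref{THset} \\
box-integer polyhedra & $O(n^{8} \log n)$ & Th.~\ref{THunbounded} \\
sums of $m$ box-integer polytopes & $O(m n^{7} \log^{2} n)$ & Th.~\ref{THsum} \\
\hline
\end{tabular}
\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem{AV97}
Alon, N., V\~{u}, V.H.:
Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs.
Journal of Combinatorial Theory, Series A {\bf 79}, 133--160 (1997)

\bibitem{BP01}
B\'ar\'any, I., P\'or, A.:
On 0-1 polytopes with many facets.
Advances in Mathematics {\bf 161}, 209--228 (2001)

\bibitem{BDEHN14}
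Bonifas, N., Di Summa, M., Eisenbrand, F., H\"ahnle, N., Niemeier, M.:
On sub-determinants and the diameter of polyhedra.
Discrete \& Computational Geometry {\bf 52}, 102--115 (2014)

\bibitem{BCMRR15}
Brunsch, T., Cornelissen, K., Manthey, B., R\"oglin, H., R\"osner, C.:
Smoothed analysis of the successive shortest path algorithm.
SIAM Journal on Computing {\bf 44}, 1798--1819 (2015)

\bibitem{DH16}
Dadush, D., H\"ahnle, N.:
On the shadow simplex method for curved polyhedra.
Discrete \& Computational Geometry {\bf 56}, 882--909 (2016)

\bibitem{DM16}
Del Pia, A., Michini, C.:
On the diameter of lattice polytopes.
Discrete \& Computational Geometry {\bf 55}, 681--687 (2016)

\bibitem{DP18}
Deza, A., Pournin, L.:
Improved bounds on the diameter of lattice polytopes.
Acta Mathematica Hungarica {\bf 154}, 457--469 (2018)

\bibitem{DP19}
Deza, A., Pournin, L.:
Diameter, decomposability, and Minkowski sums of polytopes.
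Canadian Mathematical Bulletin {\bf 62}, 741--755 (2019)

\bibitem{DF94}
Dyer, M., Frieze, A.:
Random walks, totally unimodular matrices, and a randomised dual simplex algorithm.
Mathematical Programming {\bf 64}, 1--16 (1994)

\bibitem{FT90}
Favati, P., Tardella, F.:
Convexity in nonlinear integer programming.
Ricerca Operativa {\bf 53}, 3--44 (1990)

\bibitem{GS93}
Gritzmann, P., Sturmfels, B.:
Minkowski addition of polytopes:
Computational complexity and applications to Gr\"obner bases.
SIAM Journal on Discrete Mathematics {\bf 6}, 246--269 (1993)

\bibitem{KK92}
Kalai, G., Kleitman, D.J.:
A quasi-polynomial bound for the diameter of graphs of polyhedra.
Bulletin of the American Mathematical Society {\bf 26}, 315--316 (1992)

\bibitem{KO92}
Kleinschmidt, P., Onn, S.:
On the diameter of convex polytopes.
Discrete Mathematics {\bf 102}, 75--77 (1992)

\bibitem{MM19}
Moriguchi, S., Murota, K.:
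Projection and convolution operations for integrally convex functions.
Discrete Applied Mathematics {\bf 255}, 283--298 (2019).
Numbering as in arXiv 1710.04077

\bibitem{Mdca}
Murota, K.:
Discrete Convex Analysis.
SIAM, Philadelphia (2003)

\bibitem{MT20}
Murota, K., Tamura, A.:
Integrality of subgradients and biconjugates of integrally convex functions.
Optimization Letters {\bf 14}, 195--208 (2020)

\bibitem{MT23}
Murota, K., Tamura, A.:
Recent progress on integrally convex functions.
Japan Journal of Industrial and Applied Mathematics {\bf 40}, 1445--1499 (2023).
Numbering as in arXiv 2211.10912

\bibitem{Nad89}
Naddef, D.:
The Hirsch conjecture is true for $(0,1)$-polytopes.
Mathematical Programming {\bf 45}, 109--110 (1989)

\bibitem{TaS15}
Ta-Shma, N.:
A simple proof of the isolation lemma.
Electronic Colloquium on Computational Complexity, Report TR15-080 (2015)

\bibitem{Zad73}
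Zadeh, N.:
A bad network problem for the simplex method and other minimum cost flow algorithms.
Mathematical Programming {\bf 5}, 255--266 (1973)

\end{thebibliography}
\end{document}
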